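\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{An Approximation Scheme for Related Machine Scheduling of Multi-Task Jobs under Precedence of Bounded Height and Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computing clusters run jobs that consist of many parallel tasks and depend on one another, on machines of different speeds. We consider the non-preemptive scheduling of such jobs with arbitrary release times. We give a deterministic polynomial-time approximation scheme for weighted sum completion time, and for makespan, whenever the dependence graph on the jobs has bounded height and bounded treewidth. The numbers of machines, jobs and tasks, the speeds and the task sizes are unrestricted. The result covers any collection of independent MapReduce applications with a bounded number of rounds. To our knowledge, no scheme for weighted sum completion time was known even for independent multi-task jobs on identical machines. The main tool is a way of pruning dynamic programs whose error does not grow with the number of steps. If an acyclic graph has a path that meets $d$ budgets on non-negative arc lengths, it finds a path that meets all of them within a factor $1+\epsilon$, in time $(2/\epsilon)^{O(d)}$ times a polynomial.
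\end{abstract}

\begin{IEEEkeywords}
Related Machine Scheduling, Precedence Constraints, MapReduce, Order Scheduling, Approximation Scheme.
\end{IEEEkeywords}

\section{Introduction}

A data-processing application is usually a short sequence of large stages. A MapReduce application has a map stage and a reduce stage, and a database query may be compiled into a shallow tree of stages. One stage can contain thousands of tasks of unequal sizes, all of which must finish before the next stage begins. A cluster serves many such applications at once, on machines that differ in speed.

In this paper, we study the model of this setting given by Aggarwal, Lan, Subramaniam and Xu \cite{ALSX}. Each stage is a \emph{job} made of parallel tasks, a directed acyclic graph specifies precedence among the jobs, and the goal is to minimize $\sum_j w_jC_j$ on $m$ related machines. They obtain a ratio of $2(1+(m-1)/D)$ for zero release times, and a ratio larger by one for general release times. Here $D$ is the smallest ratio, over all jobs, of the total size of a job to the size of its largest task. The guarantee is never below $2$, and one skewed job can make it linear in $m$. Independently of $D$, a ratio of $O(\log m/\log\log m)$ is known \cite{Li}, improving on $O(\log m)$ \cite{CS}.

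For the shallow graphs that motivate the model, earlier work has obtained constant factors. For one MapReduce round on disjoint sets of identical map and reduce machines, a ratio of $12$ \cite{MDKS} was improved to $8$ \cite{Fot}. The latter paper also gives $37.87$ for one round on unrelated machines. Without precedence constraints the problem is known as \emph{order scheduling}, and it has a $2$-approximation on identical machines \cite{LLP}. Correa, Skutella and Verschae \cite{CSV} gave a polynomial-time approximation scheme (PTAS) for order scheduling on identical machines when the number of jobs, the number of tasks per job, or the number of machines is fixed. As far as we know, the general case has remained open. On related machines, schemes are known for a single job with many tasks \cite{HS}, and for many independent jobs with a single task each \cite{CK}.

Our main result is a PTAS on related machines, with arbitrary release times, for all dependence graphs of bounded height and bounded treewidth. Both parameters refer to the graph on the \emph{jobs}. Any number of independent $k$-round MapReduce applications give a graph of height $2k$ and treewidth $1$, however many tasks they contain. Forests of bounded height are also covered, as are independent applications that are each an arbitrary graph on a bounded number of stages. Table~\ref{tab} compares the results.

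\begin{table*}[t]
\centering
\begin{tabular}{|l l l c|c|}
\hline
\multicolumn{4}{|c|}{\bf Scheduling problems} & {\bf Performance bounds}\\
\hline
Identical machines & No precedence & Zero release time & \cite{LLP} & $2$\\
Identical machines & No precedence, special cases & Zero release time & \cite{CSV} & $1+\epsilon$\\
Identical, two disjoint sets & One MapReduce round & Zero release time & \cite{Fot} & $8$\\
Identical machines & Arbitrary graphs & Zero release time & \cite{Li} & $2+2\ln 2+\epsilon$\\
Unrelated machines & One MapReduce round & Zero release time & \cite{Fot} & $37.87$\\
Related machines & No precedence, one task per job & Arbitrary release time & \cite{CK} & $1+\epsilon$\\
Related machines & Arbitrary graphs & Zero release time & \cite{Li} & $O(\log m/\log\log m)$\\
Related machines & Arbitrary graphs & Arbitrary release time & \cite{ALSX} & $1+2(1+\frac{m-1}{D})$\\
\hline
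Related machines & Bounded height and treewidth & Arbitrary release time & [This paper] & $1+\epsilon$\\
\hline
\end{tabular}
\caption{Polynomial-time guarantees for minimizing $\sum_j w_jC_j$.}
\label{tab}
\end{table*}

Unless P $=$ NP, the scheme cannot be made fully polynomial, because a single job on identical machines is already strongly NP-hard \cite{GJ}. Nor can the bound on treewidth be dropped. It is NP-hard to decide whether unit tasks with precedence constraints can be finished by time $3$ on identical machines \cite{LRK}. Adding a final unit task that carries all the weight excludes any ratio below $5/4$ at height $4$.

The difficulty is that one job may contain tasks of very different sizes. Choosing when to run it affects fast and slow machines at once, so we cannot sweep through the speeds one scale at a time, as is done in \cite{HS}. We instead reduce the choice of time windows for the jobs to a path problem with $O(\log n)$ budgets, where $n$ bounds the numbers of tasks and machines. The classical way to solve such a problem is to round the states of a dynamic program \cite{IK,War,PY}. The rounding error accumulates from step to step, and the resulting running time here is $n^{O(\log n)}$. Our key idea is to keep, in each of a family of boxes, the states that minimize certain linear functions. A logarithmic barrier argument shows that polynomially many states then suffice.

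The main contributions are as follows.
\begin{itemize}
\item We give a PTAS for multi-task jobs on related machines under precedence of bounded height and treewidth. It includes order scheduling on identical and on related machines.
\item We solve the approximate multi-budget path problem on acyclic graphs in time single-exponential in the number of budgets, for fixed accuracy. Each budget may have its own accuracy.
\item We extend the PTAS, for the same graphs, to a fixed number of unrelated machine types with arbitrary speeds inside each type. This includes disjoint map and reduce machines.
\end{itemize}

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:alg} develops the algorithm, Section~\ref{sec:proof} proves its approximation ratio, and Section~\ref{sec:concl} concludes.

\section{System Model and Problem Formulation}\label{sec:model}

There is a set $\mathcal J$ of $N$ jobs. Job $j$ has a non-empty set $\mathcal T_j$ of tasks, a release time $r_j\ge0$ and a weight $w_j\ge0$. Task $t\in\mathcal T_j$ has size $p_{j,t}>0$. There are $m$ machines with positive speeds, and a task of size $p$ takes time $p/v$ on a machine of speed $v$. A machine runs one task at a time, without preemption. Tasks of the same job may run in parallel. All data are rational, and tasks and machines are listed explicitly. Let $n$ be the total number of tasks and machines.

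Precedence is given by a directed acyclic graph $G=(\mathcal J,E)$. No task of job $j$ may start before $r_j$. If $(j,j')\in E$, no task of $j'$ may start before all tasks of $j$ are complete. The completion time $C_j$ is the time at which the last task of $j$ finishes. We minimize $\sum_jw_jC_j$, and write $C_j^{OPT}$ for the completion times in an optimal schedule. The makespan is $\max_jC_j$.

The \emph{depth} of a job is the largest number of jobs on a directed path ending at it. The \emph{height} $h$ of $G$ is the largest depth. We write $\tau$ for the treewidth of the underlying undirected graph. We use only one fact about treewidth \cite{RS}: every non-empty subgraph has a non-empty set of at most $\tau+1$ vertices whose removal leaves components with at most half of its vertices each.

A \emph{partial schedule} is a feasible schedule of all tasks of a set of jobs that is closed under predecessors. The other jobs are \emph{rejected} and have $C_j=\infty$.

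We will twice use the following count. For $X\ge1$, the number of vectors of $d$ positive integers with product at most $X$ is at most
\begin{equation}\label{eq:count}
\sum_{k_1,\dots,k_d\ge1}\Big(\frac{X}{k_1\cdots k_d}\Big)^2\le 2^dX^2 .
\end{equation}
These vectors can be listed by depth-first search, in time polynomial in this bound.

\section{Approximation Algorithm}\label{sec:alg}

In this section, we develop the algorithm S-WS (Scheduling with Windows and Sketches). It first chooses a time window for each job by solving a problem that we call Budgeted-Path. It then packs the tasks of each window onto the machines.

\subsection{Budgeted-Path}

\begin{definition}[Budgeted-Path]
We are given an acyclic directed multigraph with a source and a sink, a vector $x(e)\in\mathbb Q_{\ge0}^d$ on each arc $e$, and for each coordinate $c$ a budget $\beta_c\ge0$ and a tolerance $\theta_c>0$. For a path $P$, let $x(P)=\sum_{e\in P}x(e)$. A solution is a source--sink path with $x_c(P)<\beta_c+\theta_c$ for all $c$. An algorithm must return a solution whenever some source--sink path has $x(P)\le\beta$. Otherwise it may report failure.
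\end{definition}

\subsection{Complexity of Solving Budgeted-Path}

\begin{theorem}\label{thm:path}
Let $R=\prod_{c=1}^d(1+\beta_c/\theta_c)$. Budgeted-Path can be solved deterministically in time $(2^dR)^{O(1)}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
Scale each coordinate so that $\beta_c+\theta_c=1$. Then $\prod_c\theta_c=1/R$. Put $X=2^{19d}R$.

\emph{The algorithm.} A \emph{test} consists of positive integers $\omega_1,\dots,\omega_d$ with product at most $X$, and integers $0\le k_c<4\omega_c^2$. Its \emph{box} is the product of the intervals
\[
J_c=[k_c\gamma_c,(k_c+2)\gamma_c],\qquad \gamma_c=\frac1{4\omega_c^2}.
\]
By \eqref{eq:count}, there are at most $8^dX^4$ tests.

Store the empty path at the source, and visit the other vertices in topological order. The \emph{candidates} at a vertex are all extensions, by one arc into that vertex, of paths stored at its in-neighbors. For each test, consider the candidates whose vectors lie in its box. If there are any, store one that minimizes $\sum_c\omega_cx_c(P)$. At the sink, return a stored path with all coordinates below $1$, if there is one. The running time is as claimed.

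\emph{A process that follows a feasible path.} Let $P^*$ be a source--sink path with $x(P^*)\le\beta$. We walk along $P^*$ and maintain two vectors. The vector $y$ is $\theta$ plus the sum of the arc vectors traversed so far, so $y_c\le1$. The vector $x$ belongs to a path stored at the current vertex. Initially $x=0$. Call $\sigma=y-x$ the \emph{slack}. It suffices to keep every $\sigma_c$ positive.

Each coordinate goes through its own sequence of \emph{phases}, the first of which starts at the source. When a phase of $c$ starts, denote the current values by $\bar x_c,\bar y_c,\bar\sigma_c$, and set
\[
\omega_c=\lceil1/\bar\sigma_c\rceil,\qquad k_c=\lfloor\bar x_c/\gamma_c\rfloor .
\]
These parameters are fixed throughout the phase. The lower end of $J_c$ lies in $(\bar x_c-\gamma_c,\bar x_c]$, and its upper end lies in $(\bar x_c+\gamma_c,\bar x_c+2\gamma_c]$. For each arc $e$ of $P^*$ we do the following.
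\begin{enumerate}
\item Add $x(e)$ to both $x$ and $y$. The slack is unchanged, and $x$ is now the vector of a candidate at the next vertex.
\item Start a new phase for each $c$ with $x_c\notin J_c$ or $y_c-\bar y_c>\gamma_c$. After this, $x$ lies in the current box.
\item Replace $x$ by the vector of the path stored for the test $(\omega,k)$. We call this an \emph{exchange}.
\end{enumerate}
We show by induction that the slack stays positive and that $(\omega,k)$ is always a test, so that every exchange is defined. Consider any moment up to which the process has been defined.

\emph{The slack changes little in a phase.} After an exchange, $x_c\in J_c$ and $0\le y_c-\bar y_c\le\gamma_c$. Only exchanges alter the slack. Since $0<\bar\sigma_c\le1$, throughout the phase
\begin{equation}\label{eq:drift}
|\sigma_c-\bar\sigma_c|\le2\gamma_c\le\bar\sigma_c^2/2\le\bar\sigma_c/2 .
\end{equation}
In particular $\sigma_c>0$, and so $0\le x_c<y_c\le1$.

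\emph{The widths $\gamma_c$ have a bounded sum.} Step 1 never decreases $x_c$. If a phase ends because $x_c\notin J_c$, then $x_c-\bar x_c>\gamma_c$ and $y_c\ge\bar y_c$. If it ends for the other reason, then $y_c-\bar y_c>\gamma_c$ and $x_c-\bar x_c>-\gamma_c$. In both cases $x_c+2y_c$ has grown by more than $\gamma_c$ during the phase. This quantity stays in $[0,3]$. Hence the sum of $\gamma_c$ over all phases of $c$, including the current one, is at most $4$.

\emph{The product of the slacks stays large.} Let $\Delta$ be the net change of $\sigma_c$ in a completed phase, or in the current phase so far. We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $|\omega_c-1/\bar\sigma_c|\le1$. By \eqref{eq:drift},
\[
\ln\frac{\bar\sigma_c+\Delta}{\bar\sigma_c}
\ge\frac{\Delta}{\bar\sigma_c}-\frac{\Delta^2}{\bar\sigma_c^2}
\ge\omega_c\Delta-\frac32|\Delta|
\ge\omega_c\Delta-3\gamma_c .
\]
Sum this over all phases of all coordinates. The left side telescopes to $\sum_c\ln(\sigma_c/\theta_c)$. The terms $\omega_c\Delta$ can be regrouped by exchanges. An exchange from $x$ to $x'$ contributes $\sum_c\omega_c(x_c-x'_c)$, which is non-negative by the choice of the stored path. Therefore
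\[
\prod_c\sigma_c\ge e^{-12d}/R .
\]
By \eqref{eq:drift}, $\omega_c\le2/\bar\sigma_c\le3/\sigma_c$. Thus $\prod_c\omega_c\le(3e^{12})^dR\le X$. Also $k_c<4\omega_c^2$, because $\bar x_c<1$. So $(\omega,k)$ is a test, which completes the induction.

At the sink, $x$ belongs to a stored path and $x_c<1$ for all $c$.
\end{proof}

\subsection{Windows and Plans}

In this subsection and the next, $\eta\in(0,1/50]$ is a fixed rational number and the time horizon is $[0,1]$. For an integer $B$ chosen below, a time interval $[t,t']$ with $t<t'$ has \emph{start cell} $a=\lfloor Bt\rfloor+1$ and \emph{end cell} $b=\lceil Bt'\rceil$.

A \emph{label} is a triple $(i,a,b)$ with $1\le i\le h$ and $1\le a\le b\le B$. A \emph{plan} either rejects each job $j$ or gives it a label $(i_j,a_j,b_j)$, where $i_j$ is its depth. It must satisfy two conditions:
\begin{itemize}
\item If $j$ is not rejected, then $r_j\le a_j/B$.
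\item If $(j,j')\in E$ and $j'$ is not rejected, then $j$ is not rejected and $b_j\le a_{j'}$.
\end{itemize}
Tasks inherit the label of their job. Every partial schedule in $[0,1]$ \emph{induces} a plan: use the cells of the interval from the first start of a task of $j$ to $C_j$.

Given functions $\phi_0,\dots,\phi_h$ on $\{1,\dots,B\}$, the \emph{window} of the label $(i,a,b)$ is $[\phi_{i-1}(a),\phi_i(b)]$. Given a finite set $\Gamma$ of times, a \emph{container} is an interval of positive length with endpoints in $\Gamma$, together with a label whose window contains it. A \emph{pattern} is a set of non-overlapping containers. The following lemma is proved in Section~\ref{sec:step1}.

\begin{lemma}\label{lem:window}
From $h$ and $\eta$ alone one can compute $B$, a finite set $\Gamma\subset\mathbb Q$, and non-decreasing rational-valued functions $\phi_0\le\dots\le\phi_h$ such that
\begin{equation}\label{eq:phi}
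\phi_0(a)\ge\frac aB,\qquad \phi_h(b)\le\frac{b-1}B+\eta ,
\end{equation}
and the following holds. Take any partial schedule in $[0,1]$, with the labels of its induced plan. Each machine can be given a pattern, and each of its tasks can be assigned to a container of that pattern with the same label, so that no container receives more processing time than its length.
\end{lemma}

Thus the numbers of labels and of patterns are constants. We next encode plans as paths. An \emph{option} for a job is rejection or a label that the first condition allows.

\begin{lemma}\label{lem:graph}
For fixed $h,\tau,\eta$, one can construct in polynomial time an acyclic multigraph whose source--sink paths correspond to the plans. Each arc selects an option for one job.
\end{lemma}

\begin{proof}
Find, by enumeration, a separator of at most $\tau+1$ jobs as in Section~\ref{sec:model}. List these jobs first, and then list the remaining components one after another, each ordered recursively. Let $\partial_k$ be the set of jobs among the first $k$ that have a neighbor later in the list. These jobs lie in the separators along one branch of the recursion, so $|\partial_k|\le(\tau+1)(1+\log_2N)$.

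The vertices of layer $k$ are the assignments of options to $\partial_k$. There are polynomially many. All earlier neighbors of the $k$th job lie in $\partial_{k-1}$. From each vertex of layer $k-1$, add one arc for each option of that job that is compatible with these neighbors, leading to the resulting assignment on $\partial_k$. As $\partial_0=\partial_N=\emptyset$, layers $0$ and $N$ are the source and the sink.
\end{proof}

\subsection{Sketches}

The number of tasks of a given size cannot simply be rounded, since one extra large task may double the length of a schedule. However, a task can make room for a few much smaller ones at little cost. Sketches express this.

Let $s$ and $L$ be the smallest positive integers with
\[
\sum_{k\ge s}(1+\eta)^{-k}\le\eta,\qquad n(1+\eta)^{-L}\le\eta .
\]
Then $s$ is a constant and $L=O(\log n)$. All multisets below have at most $n$ items, and their values are integer powers of $1+\eta$.

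\begin{definition}[Sketch]
Consider a multiset with largest value $u$, all of whose values are among $u_l=u(1+\eta)^{1-l}$ for $1\le l\le L$. Let $z_l$ be the multiplicity of $u_l$. Put $Z_l=z_1+\dots+z_l$, with $Z_l=0$ for $l\le0$. The multiset is a \emph{sketch} if every $z_l$ is divisible by $1+Z_{l-s}$. It \emph{covers} a multiset $A$ if $A$ has no value above $u$, and contains $u_l$ at most $z_l+2Z_{l-s}$ times for each $l\le L$. The empty multiset is also a sketch, and covers only itself.
\end{definition}

\begin{lemma}\label{lem:sketch}
Sketches have the following properties.
\begin{enumerate}
\item[(a)] Every non-empty multiset $A$ contains a sketch with the same largest value such that $A$ contains $u_l$ at most $z_l+Z_{l-s}$ times for each $l\le L$.
\item[(b)] If a sketch covers $A$, then the items of $A$ can be mapped to the items of the sketch so that an item of value $p$ receives total value at most $(1+3\eta)p$.
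\item[(c)] Every non-empty sketch satisfies
\begin{equation}\label{eq:tele}
\prod_{l=1}^L\Big(1+\frac{z_l}{1+Z_{l-s}}\Big)\le(n+1)^s .
\end{equation}
The sketches with a given largest value can be listed in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $l=1,\dots,L$ in turn, let $z_l$ be the multiplicity of $u_l$ in $A$, rounded down to a multiple of $1+Z_{l-s}$. Nothing is lost for $l=1$.

(b) Map up to $z_l$ items of value $u_l$ to distinct sketch items of that value. Spread the others over the $Z_{l-s}$ sketch items of value at least $(1+\eta)^su_l$, at most two on each. Over all $l$, a sketch item of value $p$ receives at most $p+2\eta p$. The items below $u_L$ have total value at most $nu(1+\eta)^{-L}\le\eta u$. Map all of them to one item of value $u$.

(c) The $l$th factor is at most $(1+Z_l)/(1+Z_{l-s})$. The product of these ratios telescopes to at most $s$ factors, each at most $n+1$. The factors in \eqref{eq:tele} are positive integers, and they determine $z_1,\dots,z_L$ in turn. By \eqref{eq:count}, there are at most $2^L(n+1)^{2s}$ possibilities.
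\end{proof}

\subsection{Proposed Algorithm}

Algorithm 1 treats a single time horizon. Its input is a horizon $T>0$, an accuracy $\delta\in(0,1]$, and for each job a non-decreasing cost function $f_j$ on $[0,T]\cup\{\infty\}$. The costs are finite and non-negative, and at rational arguments and at $\infty$ they are rational and computable in polynomial time.

The algorithm sets $\eta=\delta/50$ and $\rho=1+10\eta$, and rescales time so that $T=1$. It rounds task sizes up, and speeds down, to powers of $1+\eta$. In a plan, the \emph{nominal completion time} of $j$ is $\bar C_j=(b_j-1)/B$, or $\infty$ if $j$ is rejected. The \emph{cost} of this option is $f_j(\bar C_j)$, and the cost of a plan is the sum over its options. Let $\mathcal F$ consist of $0$ and all powers of $1+\eta$ between the smallest positive option cost and $(1+\eta)N$ times the largest.

The \emph{capacity} of a container on a machine is its length times the rounded speed. The \emph{overload} of an assignment of tasks to containers is the largest ratio of total rounded size to capacity. For the tasks and containers of one label, minimizing the overload is makespan minimization on related machines, with capacities in the role of speeds. For fixed $\eta$, the scheme of Hochbaum and Shmoys \cite{HS} solves it within a factor $1+\eta$ in polynomial time.

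\medskip
\noindent\textbf{Algorithm 1 (one horizon).}
\begin{enumerate}
\item Enumerate a bound $F\in\mathcal F$ and one sketch for each label. Each sketch is empty or has a rounded task size as its largest value. For each choice, solve Budgeted-Path on the graph of Lemma~\ref{lem:graph}, set up as follows.
\begin{itemize}
\item Delete an arc that gives a job a label if the sketch of that label is empty, or if its largest value is below the rounded size of some task of the job.
\item For each label with a non-empty sketch and each $l\le L$, one coordinate counts the tasks of that label with rounded size $u_l$. Its budget is $z_l+Z_{l-s}$ and its tolerance is $1+Z_{l-s}$.
\item One coordinate measures cost, with budget $F$ and tolerance $\eta F$. If $F=0$, delete all arcs of positive cost and use tolerance $1$.
\end{itemize}
\item For each plan returned, enumerate one sketch for each pattern, such that together these sketches form a sub-multiset of the rounded speeds. Give each pattern to distinct machines with the speeds in its sketch. Leave the other machines idle.
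\item For each label, assign its tasks to its containers by \cite{HS}. Accept the outcome if all tasks of non-rejected jobs are assigned, with overload at most $\rho$.
\item Take an accepted outcome whose plan has least cost. Multiply all container endpoints by $\rho$, and run the tasks of each container consecutively inside it.
\end{enumerate}

Algorithm 2 combines horizons. Let $t_{\min}$ be the smallest processing time of any task on any machine. Let $t_{\max}$ be $\max_jr_j$ plus the sum, over all tasks, of their largest processing times. Some optimal schedule ends by $t_{\max}$, since after the last release time we can remove every period in which all machines are idle.

\medskip
\noindent\textbf{Algorithm 2 (S-WS).} Given $\epsilon\in(0,1]$, put $K=\lceil8/\epsilon\rceil$ and $\delta=2^{-K}$. Do the following for each offset $o\in\{1,\dots,K\}$, and return the best schedule.
\begin{enumerate}
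\item Put $T_k=t_{\min}2^{kK-o}$ for $k=0,\dots,M$, where $M$ is the first index with $T_{M-1}\ge t_{\max}$.
\item For $k=1,\dots,M$, run Algorithm 1 with horizon $T_k$ and costs
\begin{equation}\label{eq:costs}
f_j(C)=\begin{cases}w_j\max\{0,C-T_{k-1}\},&C\le T_k,\\ w_j(3T_k-T_{k-1}),&C=\infty.\end{cases}
\end{equation}
\item Run the resulting partial schedules one after another, reserving time $T_k+T_{k-1}$ for the $k$th. Execute each job only at its first occurrence. Append any remaining jobs in topological order.
\end{enumerate}

\section{Proof of S-WS Approximation Ratio}\label{sec:proof}

Let $\widehat C_j$ be the completion time of job $j$ under S-WS. The main result is the following.

\begin{theorem}\label{thm:main}
Fix $h$, $\tau$ and $\epsilon\in(0,1]$. On related machines with arbitrary release times, and for every dependence graph of height at most $h$ and treewidth at most $\tau$, S-WS runs in polynomial time and returns a feasible non-preemptive schedule with
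\[
\sum_jw_j\widehat C_j\le(1+\epsilon)\sum_jw_jC_j^{OPT}.
\]
On the same instances, the makespan can be approximated within $1+\epsilon$ in polynomial time.
\end{theorem}

The proof has three steps. The first proves Lemma~\ref{lem:window}. The second analyzes Algorithm 1. The third bounds the loss from combining horizons.

\subsection{Step 1 for the Proof of Theorem \ref{thm:main}}\label{sec:step1}

Delaying later stages so that they follow earlier ones is a familiar device in flow shop schemes \cite{Hall,SW,JS}. Here one machine may carry tasks of all depths and lengths, and the same windows must serve every machine. We handle one depth at a time, at increasingly coarse scales.

\begin{proof}[Proof of Lemma \ref{lem:window}]
Choose an integer $q\ge3$ with $(1+1/q)^{h+2}\le1+\eta/2$, and put $H=2q^2(h+1)$. We choose $B$ at the end. Until then, rescale time so that a cell has length $H$ and the horizon is $BH$. Fix one machine. The functions that we construct will not depend on the machine or on the schedule.

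\emph{Pieces and slots.} The tasks contained in one cell are consecutive on the machine. Reorder them within their span, and merge those of equal depth into one \emph{piece}. Every other task is a piece by itself. Each piece has a depth, a start cell $a$ and an end cell $b$, which agree with those of its tasks. At most $h+1$ pieces have the same end cell.

For a piece of length $\ell$, put $y=\lceil(\ell+1)/q\rceil$. We reserve for it an interval, called its \emph{slot}, of length
\[
(q+1)y\le(1+1/q)\ell+2q .
\]
If the piece ends at time $t$ and is the $k$th piece with end cell $b$, let its slot end at
\[
(1+1/q)t+2q\big((h+1)(b-1)+k\big).
\]
The second term grows by at least $2q$ from one piece to the next, so the slots do not overlap. With the integer $\Lambda_0=(1+2/q)H$, the slot lies in $[(a-1)\Lambda_0,b\Lambda_0]$. Put $\phi_0(a)=a\Lambda_0$.

\emph{The invariant.} We perform $h$ rounds. After round $i$ we have an integer $\Lambda_i$ and non-decreasing functions $\phi_0\le\dots\le\phi_i$. The values of $\phi_i$ are positive multiples of $\Lambda_i$. The slots do not overlap, and each piece of depth $i'$ with cells $a,b$ satisfies the following.
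\begin{itemize}
\item[(I1)] If $i'\le i$, its slot has length at least $qy$ and lies in $[\phi_{i'-1}(a),\phi_{i'}(b)]$.
\item[(I2)] If $i'>i$, its slot has length $(q+1)y$ and lies in $[\phi_i(a)-\Lambda_i,\phi_i(b)]$.
\end{itemize}
This holds for $i=0$.

\emph{Round $i+1$: inserting gaps.} Write $\Lambda=\Lambda_i$, and put
\[
g=(q+2)\Lambda^3,\qquad Q=qg,\qquad\Lambda_{i+1}=Q+g .
\]
For integers $k\ge0$ and $t\in(kQ,(k+1)Q]$, let $\psi(t)=t+kg$. The new functions are
\[
\phi'_{i'}=\psi\circ\phi_{i'}\ \ (i'\le i),\qquad
\phi'_{i+1}(a)=\Big\lceil\frac{\phi_i(a)}Q\Big\rceil\Lambda_{i+1}.
\]
They are non-decreasing and ordered as required.

Let \emph{group} $k$ consist of the slots that end in $(kQ,(k+1)Q]$. Delay all slots of group $k$ by $kg$. No overlap is created. A slot $[t,t']$ with $t>0$ moves into $[\psi(t),\psi(t')]$, so (I1) is preserved for depths at most $i$.

Consider a slot of depth above $i+1$. It now ends by $\psi(\phi_i(b))\le\phi'_{i+1}(b)$. Suppose $\phi_i(a)\in(kQ,(k+1)Q]$. Since $\Lambda$ divides $Q$ and $\phi_i(a)$, the old start was at least $\phi_i(a)-\Lambda\ge kQ$. The slot is therefore delayed by at least $kg$, and its new start is at least $k\Lambda_{i+1}=\phi'_{i+1}(a)-\Lambda_{i+1}$. This gives (I2).

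\emph{Round $i+1$: moving depth $i+1$.} Fix a non-empty group $k$, and let $t_k$ be the new end of its last slot. The interval $[t_k,t_k+g]$ is free and precedes all slots of later groups. Also $t_k+g\le(k+1)\Lambda_{i+1}$. We delay the start of every slot of depth $i+1$ in this group by at least a further $\Lambda$, as follows.
\begin{itemize}
\item If $y\ge\Lambda$, cut off the first $y$ time units of the slot.
\item For each value $y<\Lambda$, list the slots of depth $i+1$ in the group with that value, in time order. They have equal lengths, each at least $1$. Move each one to the place of the slot that is $\Lambda$ positions later in the list.
\item This leaves at most $\Lambda$ slots of each list without a place. Their total length over all lists is at most $(q+1)\Lambda^3\le g-\Lambda$. Put them in $[t_k+\Lambda,t_k+g]$.
\end{itemize}
The slots still do not overlap.

Take one of these slots, and let $[t,t']$ be its position before the round. We have $kQ<t'\le\phi_i(b)$, so it now ends by $(k+1)\Lambda_{i+1}\le\phi'_{i+1}(b)$. Also $\phi_i(a)-\Lambda\le t<(k+1)Q$, and divisibility by $\Lambda$ gives $\phi_i(a)\le(k+1)Q$. Its new start is thus at least
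\[
t+kg+\Lambda\ge\phi_i(a)+kg\ge\phi'_i(a).
\]
This gives (I1) for depth $i+1$ and completes the round.

\emph{Containers.} After round $h$, the slot of a piece of length $\ell$ has length at least $qy\ge\ell+1$. The job of a task starts in the same cell as the task or earlier, and ends in the same cell or later. By (I1), the slot therefore lies in the window of every label occurring in the piece. There are at most $B^2$ such labels. Start at the first multiple of $1/(B^2+1)$ in the slot, and lay out one container for each label. Its length is the processing time of the tasks of that label in the piece, rounded up to a multiple of $1/(B^2+1)$. The total waste is at most $1$, so the containers fit.

\emph{Choice of $B$.} Since $\psi(t)\ge t$, we have $\phi_0(a)\ge aH$. Each round gives $\phi'_{i+1}\le(1+1/q)\phi_i+\Lambda_{i+1}$. Hence
\[
\phi_h(b)\le(1+1/q)^{h+2}bH+(1+1/q)^h\sum_{i=1}^h\Lambda_i .
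\]
The last term does not depend on $B$. We now divide all times by $BH$. The first term becomes at most $b/B+\eta/2$, so \eqref{eq:phi} holds for sufficiently large $B$. Finally, let $\Gamma$ be the set of multiples of $1/((B^2+1)BH)$ in $[0,2]$.
\end{proof}

\subsection{Step 2 for the Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:horizon}
For fixed $h,\tau,\delta$, Algorithm 1 runs in polynomial time. It returns a partial schedule in which every scheduled job has $\bar C_j\le T$ and completes by $\bar C_j+\delta T$. For every partial schedule in $[0,T]$, with completion times $C^*_j$,
\[
\sum_jf_j(\bar C_j)\le(1+\delta)\sum_jf_j(C^*_j).
\]
\end{lemma}

\begin{proof}
We may assume $T=1$.

\emph{Running time.} There are constantly many labels and patterns, and $\mathcal F$ has polynomial size. By Lemma~\ref{lem:sketch}(c), both enumerations are polynomial. Each Budgeted-Path instance has $d\le1+hB^2L=O(\log n)$. A counting coordinate satisfies
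\[
1+\frac{\beta_c}{\theta_c}\le2\Big(1+\frac{z_l}{1+Z_{l-s}}\Big).
\]
By \eqref{eq:tele}, $R\le(1+1/\eta)\big(2^L(n+1)^s\big)^{hB^2}$, which is polynomial in $n$. Theorem~\ref{thm:path} now gives the running time.

\emph{Feasibility.} In an accepted outcome, the tasks fit in their stretched containers. A job with label $(i,a,b)$ therefore runs within $[\rho\phi_{i-1}(a),\rho\phi_i(b)]$. Its release time is respected because $r_j\le a/B\le\phi_0(a)$. If an arc leads from it to a job with label $(i',a',b')$, then $i\le i'-1$ and $b\le a'$. Thus $\phi_i(b)\le\phi_{i'-1}(a')$, and precedence is respected. By \eqref{eq:phi}, the job completes by
\[
\rho(\bar C_j+\eta)\le\bar C_j+12\eta\le\bar C_j+\delta .
\]

\emph{Cost.} Let $\Pi^*$ be the plan induced by the given partial schedule. Its nominal completion times are at most $C^*_j$, so its cost $F^*$ is at most $\sum_jf_j(C_j^*)$. Consider the iteration with $F^*\le F\le(1+\eta)F^*$ in which the sketch of each label is obtained from the rounded sizes of its tasks in $\Pi^*$ by Lemma~\ref{lem:sketch}(a). Unused labels get the empty sketch.

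The path of $\Pi^*$ loses no arc and meets all budgets. Budgeted-Path therefore returns a plan $\Pi$, of cost at most $(1+\eta)^2F^*\le(1+\delta)F^*$. Each count in $\Pi$ is an integer smaller than $z_l+2Z_{l-s}+1$. Hence, for every label, the sketch covers the rounded task sizes of that label in $\Pi$.

It remains to show that $\Pi$ is accepted. We construct an assignment of its tasks in three stages.

First, Lemma~\ref{lem:window} gives each machine a pattern and assigns the tasks of $\Pi^*$ to containers. With rounded sizes and speeds, the overload is at most $(1+\eta)^2$.

Second, the sketch of a label is a subset of its tasks in $\Pi^*$. Replace each of these tasks by the tasks of $\Pi$ mapped to it by Lemma~\ref{lem:sketch}(b), and remove the other tasks of $\Pi^*$. This assigns the tasks of $\Pi$ to containers with the right labels. The overload grows by a factor of at most $1+3\eta$.

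Third, for each pattern in use, take the multiset of rounded speeds of the machines with that pattern. By Lemma~\ref{lem:sketch}(a), it contains a sketch that covers it. Lemma~\ref{lem:sketch}(b) maps all these machines to the machines of the sketch. Move the contents of each container to the same container on the image machine. The overload again grows by a factor of at most $1+3\eta$.

Step 2 of Algorithm 1 tries these speed sketches, with the empty sketch for unused patterns. Machines of equal rounded speed are interchangeable. In that iteration, the scheme of \cite{HS} finds an assignment with overload at most
\[
(1+\eta)^3(1+3\eta)^2\le e^{9\eta}\le1+10\eta=\rho ,
\]
where we used $\eta\le1/50$. So $\Pi$ is accepted, and the returned plan costs no more than $\Pi$. Applying this to the empty partial schedule shows that some outcome is always accepted.
\end{proof}

\subsection{Step 3 for the Proof of Theorem \ref{thm:main}}

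The last step adapts the idea of Sitters \cite{Sit} of cutting time at widely spaced points with a suitable offset.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Algorithm 2 calls Algorithm 1 polynomially many times. Since $\delta T_k=T_{k-1}$, the $k$th partial schedule fits in its reserved time. Delaying a partial schedule and omitting finished jobs preserves feasibility. So the output is feasible.

Fix an optimal schedule that ends by $t_{\max}$. Let $U^*(t)$ be the total weight of the jobs with $C_j^{OPT}>t$, so that the optimal value is $\mathrm{OPT}=\int_0^\infty U^*(t)\,dt$. Fix an offset. Let $U_k(t)$ be the total weight of the jobs with $\bar C_j>t$ in the $k$th call. By \eqref{eq:costs}, the plan of that call has cost
\[
F_k=\int_{T_{k-1}}^{T_k}U_k(t)\,dt+2T_kU_k(T_k).
\]
The jobs that the optimum completes by $T_k$ form a partial schedule in $[0,T_k]$. Lemma~\ref{lem:horizon} gives
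\begin{equation}\label{eq:Fk}
F_k\le(1+\delta)\Big(\int_{T_{k-1}}^{T_k}U^*(t)\,dt+2T_kU^*(T_k)\Big).
\end{equation}
In particular $F_M=0$, so the jobs appended at the end have weight zero. Define $U_0(T_0)=\sum_jw_j$. This equals $U^*(T_0)$, because $T_0<t_{\min}$.

We bound the unfinished weight during the $k$th segment, measuring time $t$ from its start. For $t\le2T_{k-1}$ it is at most $U_{k-1}(T_{k-1})$, since all jobs of the previous partial schedule are finished. For $2T_{k-1}\le t\le T_k+T_{k-1}$ it is at most $U_k(t-T_{k-1})$, by Lemma~\ref{lem:horizon}. Integrating over all segments and using \eqref{eq:Fk},
\begin{align*}
\sum_jw_j\widehat C_j&\le2T_0U^*(T_0)+\sum_{k=1}^MF_k\\
&\le(1+\delta)\Big(\mathrm{OPT}+2\sum_{k=0}^MT_kU^*(T_k)\Big).
\end{align*}
Over all $K$ offsets, the numbers $T_k/t_{\min}$ are distinct powers of two. The values $T_k$ below $C_j^{OPT}$ therefore sum to at most $2C_j^{OPT}$. Hence some offset has $\sum_kT_kU^*(T_k)\le2\,\mathrm{OPT}/K$. For that offset the ratio is at most
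\[
(1+2^{-K})(1+4/K)\le1+\epsilon .
\]

For makespan, take a rational $\delta\le\epsilon/3$, and let $f_j$ be $0$ on $[0,T]$ and $1$ at $\infty$. Run Algorithm 1 for $T=t_{\min}(1+\delta)^k$, $k=0,1,\dots$, until no job is rejected. By Lemma~\ref{lem:horizon}, this happens at the latest when $T$ first reaches the optimal makespan. The schedule is then within a factor $(1+\delta)^2\le1+\epsilon$ of optimal.
\end{proof}

\subsection{Extension to Several Machine Types}

Suppose now that each machine has a \emph{type} as well as a speed, and each task has a separate size for each type. A size is positive or infinite, and each task can run on at least one machine. The processing time is the size for the type of the machine, divided by its speed. This model includes disjoint map and reduce machines, clusters with both processors and accelerators, and a fixed number of unrelated machines.

\begin{theorem}
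The guarantees of Theorem~\ref{thm:main}, for graphs of bounded height and treewidth, can also be achieved for any fixed number of machine types.
\end{theorem}

\begin{proof}
Let a plan also choose a type of finite size for each task of a non-rejected job. In the graph of Lemma~\ref{lem:graph}, replace each arc that labels a job by a path with one step for each of its tasks. A step has one parallel arc for each permitted type, and the arcs of the first step carry the cost of the option.

Append the type to the label of each task and container, and to each pattern. The numbers of labels and patterns remain constant. The deletions and counting coordinates in Step 1 of Algorithm 1 now apply to the arcs of individual tasks, with the size for the chosen type. In Step 2, a pattern is given only to machines of its type.

Lemma~\ref{lem:window} never moves a task to another machine, so it is unaffected. The proof of Lemma~\ref{lem:horizon} replaces tasks only by tasks of the same label, and moves contents only between machines of the same pattern. Both operations now stay within one type, so the proof applies unchanged. Finally, $t_{\max}$ is computed from the finite processing times.
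\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We have shown that multi-task jobs on related machines admit a PTAS for weighted sum completion time and for makespan, with arbitrary release times, when the dependence graph has bounded height and treewidth. For these graphs, which include MapReduce with a bounded number of rounds, neither the task-skewness $D$ nor the number of machines limits the achievable ratio.

The result concerns approximability. The exponent of the running time grows very quickly with $h$ and $1/\epsilon$, and we have not implemented the algorithm. It would be interesting to know whether the exponent can be made independent of $\epsilon$. We also do not know whether the bound on the height is necessary. The first case to settle is that of independent applications with an unbounded number of rounds.

\end{document}
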